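# All or Nothing: A Converse to the Data Processing Inequality for Constrained Learning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data processing inequality says that no transformation of the attributes lowers the Bayes risk. It can fail for a constrained model class, and Iacovissi, Derr and Williamson asked for characterizations of the transformations under which it survives. We give one for every nontrivial class of classifiers on $\mathbb R^d$, $d\ge2$, that has finite VC dimension and is closed under affine maps of the input. This includes linear probes and all fixed fully connected networks with the usual activations. Take a $C^2$ representation whose Jacobian has rank at least two somewhere. Either it is affine and helps on no task, or it takes some task from arbitrarily close to chance level to zero error. More generally, a Markov kernel that applies such a non-affine map with probability $p$ can lower the constrained Bayes risk by arbitrarily close to $p/2$, whatever else it does. This constant is sharp. Hence a countable mixture of such maps obeys the inequality exactly when every component is affine. We also characterize the inequality for continuous representations whose image is not contained in a line. Finally, on bounded inputs, Gaussian noise after a smooth representation restores the inequality exactly, for ReLU networks of width polynomial in the inverse noise level.

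**Keywords:** data processing inequality, constrained Bayes risk, Blackwell order, VC dimension, representation learning, usable information.

## 1. Introduction

Blackwell's theorem on the comparison of experiments [4, 5] has two halves. The first is the data processing inequality (DPI): randomizing an experiment cannot make it more useful. The second is a converse: an experiment that is never more useful than another must be a randomization of it. The converse turns an inequality between risks into a statement about structure. Le Cam [10] made it quantitative by studying the largest possible difference of risks.

Both halves assume that every decision rule is available. Iacovissi, Derr and Williamson [8] study what remains when the rule must come from a fixed model class $\mathcal H$. For a Markov kernel $\tau$ acting on the attributes, their *generalized data processing inequality* (GDPI) reads

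$$\mathrm{BR}_{\mathcal H}(\phi)\le \mathrm{BR}_{\mathcal H}(\check\tau\phi)\qquad\text{for every data distribution }\phi. \tag{1.1}$$

Here $\mathrm{BR}_{\mathcal H}$ is the best risk attainable in $\mathcal H$, and $\check\tau\phi$ is the processed distribution.

They prove that (1.1) is equivalent to a containment of superprediction sets [8, Corollary 4.3]. They deduce that it holds when $\tau$ mixes maps under which $\mathcal H$ is invariant, such as affine maps for logistic regression. They also show by examples on finite spaces that invariance is not necessary in general, and they leave further characterizations open. In particular, it remained open which feature maps satisfy (1.1) for a given neural network, and how badly it fails for the others.

### 1.1 The Constrained DPI in Machine Learning

It is well known that processing can help a constrained learner. Xu et al. [17] observe that their usable information can increase under a suitably chosen map, such as decryption. Zilly et al. [18] study how invertible representations change the complexity of a task. Turgeman and Tirer [14] study when pre-processing helps classification despite the DPI. Our question has different quantifiers: the class and the map are both given, and only the task may be chosen.

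Van Rooyen [15] proves a constrained Blackwell–Sherman–Stein theorem on finite spaces. His constraints, such as fairness, restrict the induced map from states to actions. They are stable under pre-processing, so the DPI holds automatically. A fixed architecture is not a constraint of this kind.

What common architectures do have is stability under *affine* pre-processing, which their first layer absorbs. Lee and Kondor [11] take affine stability as the starting point for classifying families of probes. We assume only this property and learnability.

### 1.2 A Quantitative Form of the Question

In the spirit of Le Cam, we measure the failure of (1.1) by the *gain*

$$\operatorname{gain}_{\mathcal H}(\tau):=\sup_\phi\big[\mathrm{BR}_{\mathcal H}(\phi)-\mathrm{BR}_{\mathcal H}(\check\tau\phi)\big]. \tag{1.2}$$

For binary labels and the zero-one loss, gain $0$ means that the GDPI holds. Gain $1/2$ means that the processing can turn guessing into perfect prediction.

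One might expect the gain to be small when the network is large, or when the representation is close to the identity. We show that for smooth representations neither has any effect on the gain.

### 1.3 Contributions

(A) Our main result is that a kernel which applies a curved map with probability $p$ has gain at least $p/2$. This holds for every nontrivial, learnable, affine-invariant class (Theorem 4.3).

(B) The gain of a smooth representation of rank at least two is therefore $0$ or $1/2$ (Corollary 4.4). The maximal gain extends to monotone losses and to usable information (Corollary 4.6).

(C) For mixtures of such maps we obtain a converse in the style of Blackwell: the invariance condition of [8] is necessary, and it holds only for affine maps (Corollary 4.5).

(D) A continuous representation whose image is not contained in a line obeys the GDPI only if it is affine. For neural networks its gain is otherwise at least $1/4$ (Theorem 5.2).

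(E) The converse does not extend to diffuse kernels. Adding Gaussian noise of size $\sigma$ restores the GDPI exactly for networks of width polynomial in $1/\sigma$, and polynomial width is necessary (Theorem 6.1).

> **Running Example 1.1 (Introduction).** We follow ReLU networks with two hidden layers, and the representation that applies $\tanh$ to every coordinate. This map is injective, so the classical theory regards the raw and the processed data as equivalent.

## 2. Learning Problems with Affine-Invariant Model Classes

### 2.1 Decision-theoretic setup

Throughout, $\mathcal X=\mathbb R^d$ with $d\ge2$, and $\mathcal Y=\{-1,1\}$. A *classifier* is a Borel function with values in $\mathcal Y$. A *task* is a probability distribution $\phi$ on $\mathcal X\times\mathcal Y$. For a class $\mathcal H$ of classifiers,

$$\mathrm{BR}_{\mathcal H}(\phi):=\inf_{h\in\mathcal H}\phi\{(x,y):h(x)\ne y\}.$$

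Let $\tau$ be a Markov kernel from $\mathcal X$ to $\mathcal X$, called a simple attribute corruption in [8]. If $(X,Y)\sim\phi$ and $Z\sim\tau(X,\cdot)$, then $\check\tau\phi$ is the law of $(Z,Y)$. We write $\tau_f$ for the deterministic kernel of a map $f$, and $\operatorname{gain}_{\mathcal H}(f)$ for its gain.

Our tasks are countably additive. Every failure of the GDPI proved here is therefore also a failure in the finitely additive formulation of [8].

A task is *balanced* if both labels have probability $1/2$. If $P_+,P_-$ are its class-conditional laws, we put

$$d_{\mathcal H}(\phi)=d_{\mathcal H}(P_+,P_-):=\sup_{h\in\mathcal H}\big|P_+\{h=1\}-P_-\{h=1\}\big|.$$

Up to normalization this is the $\mathcal H$-divergence of [3]. The definitions give

$$\mathrm{BR}_{\mathcal H}(\phi)\ge\tfrac12\big(1-d_{\mathcal H}(\phi)\big). \tag{2.1}$$

### 2.2 Head Classes

**Definition 2.1 (Head Class).** A class $\mathcal H$ of classifiers on $\mathbb R^d$ is a *head class* if:

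1. its VC dimension $V$ is finite;
2. $h\circ A\in\mathcal H$ for every $h\in\mathcal H$ and every affine $A\colon\mathbb R^d\to\mathbb R^d$, invertible or not;
3. some $h\in\mathcal H$ is not constant Lebesgue-almost everywhere.

It is *tame* if the number of sign changes of its members along lines is uniformly bounded.

The first condition is the usual criterion for distribution-free learnability. A head class contains both constant classifiers, so its gains lie in $[0,1/2]$.

**Example 2.2 (Networks).** Fix a feed-forward architecture whose input enters only through a free affine layer, and which can compute a nonconstant function. Let its activations be among ReLU, sigmoid, $\tanh$, softplus and GELU. Its thresholded outputs, over all weights and thresholds, form a tame head class. Indeed, the family is definable in an o-minimal structure [16]. This bounds the VC dimension [9] and, by uniform finiteness, the number of sign changes.

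For $k\le d$, let $\mathcal H_k:=\{h\circ A: h\in\mathcal H,\ A\colon\mathbb R^k\to\mathbb R^d\text{ affine}\}$. Thus $\mathcal H_d=\mathcal H$, and $\mathcal H_k\circ B\subseteq\mathcal H_j$ for every affine $B\colon\mathbb R^j\to\mathbb R^k$.

**Lemma 2.3 (Sections of a Head Class).** Each $\mathcal H_k$ has VC dimension at most $V$. Some $h_*\in\mathcal H_1$ is not almost everywhere constant on $[-1,1]$.

*Proof.* Let $\Pi\colon\mathbb R^d\to\mathbb R^k$ be the coordinate projection. Then $h\circ A$ is the restriction of $h\circ A\circ\Pi\in\mathcal H$ to $\mathbb R^k\times\{0\}$, which gives the first claim.

If $h$ is almost everywhere constant on every axis-parallel line, its distributional partial derivatives vanish by Fubini's theorem. It is then almost everywhere constant on $\mathbb R^d$. The second claim follows from condition 3 after rescaling a suitable line. ∎

### 2.3 Separating Pairs

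Our argument composes a representation with itself many times. A weak correlation with the label need not survive composition, but the ability to separate pairs does. Alon et al. [1] use pair separation for boosting, and we borrow the idea from them.

For a probability measure $\lambda$ on pairs of points, and a class $\mathcal G$, put

$$\operatorname{sep}_\lambda(h):=\lambda\{(x,x'):h(x)\ne h(x')\},\qquad \operatorname{sep}_\lambda(\mathcal G):=\sup_{h\in\mathcal G}\operatorname{sep}_\lambda(h).$$

We write $T\lambda$ for the image of $\lambda$ under $(x,x')\mapsto(Tx,Tx')$.

**Lemma 2.4 (From Pairs to Tasks).** Let $\lambda$ have marginals $\lambda_1,\lambda_2$, and let $g$ be a classifier with $\operatorname{sep}_\lambda(g)=\beta>0$. There are probability measures $P_\pm\le(\lambda_1+\lambda_2)/\beta$ such that $g=\pm1$ holds $P_\pm$-almost surely, and

$$d_{\mathcal G}(P_+,P_-)\le\operatorname{sep}_\lambda(\mathcal G)/\beta\qquad\text{for every class }\mathcal G.$$

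*Proof.* Condition $\lambda$ on the event that $g$ separates the pair. Name the two points $X_+,X_-$ so that $g(X_\pm)=\pm1$, and let $P_\pm$ be their laws. For any classifier $h$,

$$|P_+\{h=1\}-P_-\{h=1\}|\le\mathbb P\big(h(X_+)\ne h(X_-)\big)\le\operatorname{sep}_\lambda(h)/\beta.\qquad∎$$

## 3. One Counterexample for Every Head Class

We first treat a single map of the plane, the shear

$$S(a,b):=(a,\,b+a^2).$$

For linear probes it is easy to see that $S$ helps. Place many close pairs of oppositely labeled points on the two sides of the parabola $b=-a^2$. A line separates few of these pairs, and after the shear one line separates all of them.

A general head class may already contain every parabola, and its members need not have regular boundaries. We therefore argue indirectly. If the class could weakly imitate one shear, it could follow the curves produced by any fixed number of shears. The next lemma shows that it has too few degrees of freedom to do so.

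Let $B(x,\delta):=x+[-\delta,\delta]^2$. If $h=1$ on a fraction $\alpha$ of this window, put $\operatorname{mix}_\delta(h,x):=\min(\alpha,1-\alpha)$.

**Lemma 3.1 (Boundaries Miss Generic Tuples, proof in Appendix A).** Let $\mathcal G$ be a class of classifiers on $\mathbb R^2$ of VC dimension at most $V$. Let $Q$ be a square and $\eta>0$. The Lebesgue measure of

$$\mathcal A_\delta:=\big\{(x_1,\dots,x_{V+1})\in Q^{V+1}:\ \text{some }h\in\mathcal G\text{ has }\operatorname{mix}_\delta(h,x_i)>\eta\text{ for all }i\big\}$$

tends to zero as $\delta\to0$.

**Proposition 3.2 (The Shear Has Maximal Gain).** Let $\mathcal H$ be a head class and $\varepsilon>0$. There are compactly supported, absolutely continuous probability measures $P_\pm$ on $\mathbb R^2$, and a classifier $h_0\in\mathcal H_2$, such that

$$d_{\mathcal H_2}(P_+,P_-)\le\varepsilon\qquad\text{and}\qquad h_0\circ S=\pm1\quad P_\pm\text{-almost surely}.$$

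*Proof.* Suppose that the statement fails for some $\varepsilon$. Put $n:=V+1$.

*Step 1: Iterating the shear.* Call a measure $\lambda$ on pairs *regular* if it has compact support and absolutely continuous marginals. Apply Lemma 2.4 to a regular $\lambda$ and to $g=h\circ S$, with $h\in\mathcal H_2$. Our supposition gives $\operatorname{sep}_\lambda(\mathcal H_2)\ge\varepsilon\operatorname{sep}_\lambda(h\circ S)$. Taking the supremum over $h$, and replacing $\lambda$ by $S^{-1}\lambda$, we get

$$\operatorname{sep}_{S^{-1}\lambda}(\mathcal H_2)\ge\varepsilon\operatorname{sep}_\lambda(\mathcal H_2).$$

Invertible affine maps preserve both regularity and $\operatorname{sep}(\mathcal H_2)$.

Consider the area-preserving Hénon map [7], $T_c(a,b):=(b,\ b^2-a+c)$. It is the coordinate swap, followed by $S^{-1}$, followed by $(a,b)\mapsto(a,c-b)$. For $\theta\in[0,1]^n$, let $G_\theta:=T_{\theta_n}\circ\dots\circ T_{\theta_1}$. Then

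$$\operatorname{sep}_{G_\theta\lambda}(\mathcal H_2)\ge\varepsilon^n\operatorname{sep}_\lambda(\mathcal H_2)\qquad\text{for every regular }\lambda. \tag{3.1}$$

*Step 2: The class follows every curve $\Gamma_\theta(s):=G_\theta(0,s)$.* For $\delta\le1$, define a regular measure $\lambda_\delta$ as follows. Draw $s$ uniformly from $[0,1]$, and then draw two independent uniform points of $B((0,s),\delta)$. The classifier $(a,b)\mapsto h_*(a/\delta)$ belongs to $\mathcal H_2$. It separates the pair with a probability $\beta>0$ that does not depend on $\delta$.

Let $L$ be a common Lipschitz constant, in the maximum norm, of the maps $G_\theta$ on $[-1,1]\times[-1,2]$. Since $G_\theta$ preserves area, it sends the uniform law on $B((0,s),\delta)$ to the uniform law on a subset of $B(\Gamma_\theta(s),L\delta)$ of relative area $L^{-2}$. If $h$ separates two points of this larger window, one of them receives the minority value of $h$ there. Hence

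$$\operatorname{sep}_{G_\theta\lambda_\delta}(h)\le2L^2\int_0^1\operatorname{mix}_{L\delta}(h,\Gamma_\theta(s))\,ds.$$

Put $\eta:=\varepsilon^n\beta/(8L^2)$. By (3.1), for every $\theta$ and $\delta$ some $h\in\mathcal H_2$ makes this integral at least $2\eta$. For that $h$, the integrand exceeds $\eta$ on a set of measure at least $\eta$.

Now let $\theta\in[0,1]^n$ and $s_1,\dots,s_n\in[0,1]$ be independent and uniform. Define $\mathcal A_{L\delta}$ as in Lemma 3.1, for the class $\mathcal H_2$ and a square containing all the curves. Conditioning on $\theta$ gives

$$\mathbb P\big((\Gamma_\theta(s_1),\dots,\Gamma_\theta(s_n))\in\mathcal A_{L\delta}\big)\ge\eta^n\qquad\text{for all }\delta\le1. \tag{3.2}$$

*Step 3: This random tuple has a density.* Write $z_0=0$, $z_1=s$ and $z_{k+1}=z_k^2-z_{k-1}+\theta_k$. After $k$ Hénon maps, the point $(0,s)$ has moved to $(z_k,z_{k+1})$. The derivative of this point in $s$ is $(z_k',z_{k+1}')$, and its derivative in $\theta_k$ is $(0,1)$. The remaining maps have Jacobian determinant one and do not involve $\theta_k$. Therefore

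$$\det\big(\partial_s\Gamma_\theta(s),\ \partial_{\theta_k}\Gamma_\theta(s)\big)=z_k'(s).$$

For fixed $\theta$, the polynomial $z_k'$ has degree $2^{k-1}-1$. These polynomials are linearly independent, so the matrix $[z_k'(s_i)]_{i,k\le n}$ is invertible for some $s_1,\dots,s_n$.

At such a point, let $(\dot\theta,\dot s)$ lie in the kernel of the derivative of the polynomial map

$$\mathbb R^{2n}\ni(\theta,s_1,\dots,s_n)\mapsto(\Gamma_\theta(s_i))_{i\le n}\in\mathbb R^{2n}.$$

Taking the determinant of the $i$th block with $\partial_s\Gamma_\theta(s_i)$ gives $\sum_k\dot\theta_kz_k'(s_i)=0$ for all $i$. Thus $\dot\theta=0$. Since $\partial_s\Gamma_\theta\neq0$, also $\dot s=0$.

The Jacobian determinant of the map is therefore a nonzero polynomial, and it vanishes only on a null set. So the tuple in (3.2) has an absolutely continuous law, which does not depend on $\delta$. By Lemma 3.1, the probability in (3.2) tends to zero as $\delta\to0$. This is a contradiction. ∎

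## 4. A Converse to the Generalized Data Processing Inequality

Every curved map looks like the shear at a suitable small scale. We use this to transfer Proposition 3.2 to general kernels.

**Definition 4.1 (Bending).** A map $f$ into $\mathbb R^d$ *bends* at $x$ if it is $C^2$ near $x$, its Jacobian $Df(x)$ has rank at least two, and $\partial_vf(x)$ and $\partial_v^2f(x)$ are linearly independent for some direction $v$.

The last condition says that the image of some straight line has nonzero curvature. Nothing is assumed away from $x$. For instance, the normalization $x\mapsto x/\|x\|$ bends when $d\ge3$.

**Lemma 4.2 (Smooth Maps Bend or Are Affine, proof in Appendix B).** Let $f\colon\mathbb R^d\to\mathbb R^d$ be $C^2$, with Jacobian of rank at least two somewhere. If $f$ is not affine, it bends at some point.

**Theorem 4.3 (Gain of a Kernel with a Bending Component).** Let $\mathcal H$ be a head class, and let $f$ bend at $x_*$. Let $\tau$ be any Markov kernel with

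$$\tau(x,\{f(x)\})\ge p\qquad\text{for all }x\text{ in an open neighborhood }U\text{ of }x_*.$$

For every $\varepsilon>0$ there is a balanced task $\phi$, with attributes in $U$, such that

$$d_{\mathcal H}(\phi)\le\varepsilon\qquad\text{and}\qquad\mathrm{BR}_{\mathcal H}(\check\tau\phi)\le\frac{1-p}2+\varepsilon.$$

If $p=1$, some member of $\mathcal H$ has risk zero under $\check\tau\phi$. In all cases, $\operatorname{gain}_{\mathcal H}(\tau)\ge p/2$.

*Proof.* Shrink $U$ so that $f$ is $C^2$ on it. It suffices to prove the first bound with $3\varepsilon$ in place of $\varepsilon$.

*Step 1: Coordinates.* All derivatives of $f$ in this step are taken at $x_*$. Let $v$ be as in Definition 4.1, and choose $w$ with $\partial_wf$ independent of $\partial_vf$. Some vector $u$ orthogonal to $\partial_vf$ is orthogonal to neither $\partial_v^2f$ nor $\partial_wf$. Scale $u$, and then $w$, so that $u\cdot\partial_v^2f=2$ and $u\cdot\partial_wf=1$. Choose $u'$ with $u'\cdot\partial_vf=1$ and $u'\cdot\partial_wf=0$.

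Let $\iota(s):=x_*+s_1v+s_2w$. For a $2\times d$ matrix $R$, put $F_R:=R\circ f\circ\iota$. Let $R_0$ have rows $u'$ and $u$, and put $q_0:=F_{R_0}(0)$. Then $DF_{R_0}(0)=I$.

By the inverse function theorem, $(R,s)\mapsto(R,F_R(s))$ has a $C^2$ local inverse $(R,q)\mapsto(R,G_R(q))$ near $(R_0,q_0)$. We take its domain so small that $\iota(G_R(q))\in U$. Differentiating $F_{R_0}\circ G_{R_0}=\mathrm{id}$ gives

$$DG_{R_0}(q_0)=I,\qquad\partial_1^2(G_{R_0})_2(q_0)=-2. \tag{4.1}$$

*Step 2: A family of hard tasks.* Take $P_\pm$ and $h_0$ from Proposition 3.2. Let $Y$ be a uniform label. Given $Y=\pm1$, let $\xi$ have the law of the image of $P_\pm$ under $S$. Thus $\xi$ is bounded, it has a density given $Y$, and $h_0(\xi)=Y$ almost surely.

Put $E_r:=\operatorname{diag}(r,r^2)$, and let $\phi_{R,q,r}$ be the law of $(X,Y)$, where

$$X:=\iota\big(G_R(q+E_r\xi)\big).$$

The point $X$ is an affine image of $\Psi(\xi)$, where $\Psi$ is the parabolic rescaling

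$$\Psi(t):=E_r^{-1}DG_R(q)^{-1}\big(G_R(q+E_rt)-G_R(q)\big).$$

We have $\Psi(0)=0$. With $M:=DG_R(q)^{-1}DG_R(q+E_rt)$,

$$D\Psi(t)=\begin{pmatrix}M_{11}&rM_{12}\\ M_{21}/r&M_{22}\end{pmatrix}\longrightarrow\begin{pmatrix}1&0\\-2t_1&1\end{pmatrix}\qquad\text{as }(R,q,r)\to(R_0,q_0,0).$$

This follows from (4.1) and the continuity of the second derivatives, and it is uniform for bounded $t$. So $\Psi\to S^{-1}$ in $C^1$ on every ball.

It follows that the law of $\Psi(\xi)$ given $Y=\pm1$ converges to $P_\pm$ in total variation. Indeed, $S\circ\Psi$ tends to the identity in $C^1$, so it is eventually injective on any fixed ball. For a continuous, compactly supported density, the claim follows from the change of variables formula. The general case follows by approximation in $L^1$.

Hence there are a compact box $\mathcal N$ with $(R_0,q_0)$ in its interior, and $r_0>0$, such that

$$d_{\mathcal H}(\phi_{R,q,r})\le3\varepsilon\qquad\text{for all }(R,q)\in\mathcal N,\ r\le r_0. \tag{4.2}$$

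*Step 3: A good classifier after processing.* Let $h(z):=h_0(E_r^{-1}(Rz-q))$, a member of $\mathcal H$. Draw $Z\sim\tau(X,\cdot)$ and put $W:=Z-f(X)$. Since $Rf(X)=q+E_r\xi$,

$$h(Z)=h_0(\xi+E_r^{-1}RW). \tag{4.3}$$

On the event $W=0$, which has probability at least $p$, this equals $Y$. This settles the case $p=1$. In general,

$$\mathbb E[Yh(Z)]\ge p+\rho(R,q,r),\qquad\rho(R,q,r):=\mathbb E\big[Yh_0(\xi+E_r^{-1}RW);\,W\ne0\big].$$

The term $\rho$ is the contribution of the rest of the kernel. We must show that it cannot cancel $p$.

*Step 4: The rest of the kernel averages out.* Let $(R,q)$ be uniform on $\mathcal N$ and independent of $(Y,\xi)$. Given $(Y,\xi)$, the law of $(R,W)$ depends on $(R,q)$ only through $(R,q+E_r\xi)$. The law of this last pair is within $O(r)$ of the uniform law on $\mathcal N$, in total variation. Therefore

$$\mathbb E\,\rho(R,q,r)=\mathbb E\big[Yh_0(\xi+E_r^{-1}RW^\circ);\,W^\circ\ne0\big]+O(r).$$

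Here $W^\circ$ is generated like $W$, but from the input $\iota(G_R(q))$. The pair $(R,W^\circ)$ is independent of $(Y,\xi)$, and its law does not depend on $r$.

The pair $(R,G_R(q))$ has a density $m(R,s)$. For any Lebesgue-null set $C\subset\mathbb R^2$, Fubini's theorem gives

$$\mathbb P(RW^\circ\in C,\,W^\circ\ne0)=\int\!\!\int_{z\ne f(\iota s)}\!\int\mathbf 1_C\big(R(z-f(\iota s))\big)\,m(R,s)\,dR\ \tau(\iota s,dz)\,ds=0.$$

The inner integral vanishes because $R\mapsto Rz'$ is a surjective linear map whenever $z'\ne0$. So the law of $RW^\circ$, restricted to $\{W^\circ\ne0\}$, has a density $k\in L^1(\mathbb R^2)$. After a translation,

$$\mathbb E\,\rho(R,q,r)=\mathbb E\Big[Y\int h_0(E_r^{-1}t)\,k(t-E_r\xi)\,dt\Big]+O(r).$$

If $k(t-E_r\xi)$ is replaced by $k(t)$, the expectation vanishes, since $\mathbb EY=0$. The replacement costs at most $\mathbb E\|k(\cdot-E_r\xi)-k\|_1$, which tends to zero with $r$.

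Thus $\rho(R,q,r)\ge-\varepsilon$ for some $(R,q)\in\mathcal N$ and $r\le r_0$. For these values, $h$ has risk at most $(1-p+\varepsilon)/2$ after processing, and (4.2) holds. The bound on the gain follows from (2.1). ∎

### 4.1 Characterizations of the GDPI

**Corollary 4.4 (All or Nothing).** Let $\mathcal H$ be a head class. Let $f\colon\mathbb R^d\to\mathbb R^d$ be $C^2$, with Jacobian of rank at least two somewhere. Then

$$\operatorname{gain}_{\mathcal H}(f)=\begin{cases}0&\text{if }f\text{ is affine},\\ 1/2&\text{otherwise}.\end{cases}$$

*Proof.* If $f$ is affine, then $\mathcal H\circ f\subseteq\mathcal H$. Otherwise, combine Lemma 4.2 with Theorem 4.3. ∎

The next result concerns mixtures of deterministic maps, the corruptions for which [8] gives sufficient conditions.

**Corollary 4.5 (Converse for Mixtures).** Let $\mathcal H$ be a head class, and let $\tau=\sum_ip_i\tau_{f_i}$ be a finite or countable mixture with all $p_i>0$. Suppose that each $f_i$ is affine, or is $C^2$ with Jacobian of rank at least two somewhere. The following are equivalent:

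1. the GDPI holds for $\mathcal H$ and $\tau$;
2. $\mathcal H\circ f_i\subseteq\mathcal H$ for every $i$;
3. every $f_i$ is affine.

If the set $I$ of indices of non-affine maps is nonempty, then

$$\tfrac12\max_{i\in I}p_i\ \le\ \operatorname{gain}_{\mathcal H}(\tau)\ \le\ \tfrac12\sum_{i\in I}p_i.$$

*Proof.* The risk of $h$ under $\check\tau\phi$ is the weighted average of the risks of the $h\circ f_i$ under $\phi$. This gives $3\Rightarrow2\Rightarrow1$. It also gives $\mathrm{BR}_{\mathcal H}(\check\tau\phi)\ge(1-\sum_{i\in I}p_i)\mathrm{BR}_{\mathcal H}(\phi)$, and the upper bound follows from $\mathrm{BR}_{\mathcal H}(\phi)\le1/2$. The lower bound, and with it $1\Rightarrow3$, follows from Lemma 4.2 and Theorem 4.3. ∎

With a single non-affine component the two bounds coincide. So the constant $p/2$ in Theorem 4.3 is sharp for every head class.

> **Running Example 4.1 (The Gain of $\tanh$).** Coordinatewise $\tanh$ is smooth, non-affine and of full rank. For every width, there is therefore a task on which no network beats guessing by more than $10^{-6}$, while a network of the same width makes no error after $\tanh$ is applied. If $\tanh$ is applied with probability $p$, and the input is otherwise left alone, the gain is exactly $p/2$ at every width.

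### 4.2 Other Losses and Usable Information

A *monotone loss* for real scores is a pair $\ell_+,\ell_-\colon\mathbb R\to[0,\infty)$, one function for each label. We require that $\ell_+$ is nonincreasing with limit $0$ at $+\infty$, and that $\ell_-$ is nondecreasing with limit $0$ at $-\infty$. Examples are the logistic, hinge and exponential losses. On a balanced task, the best risk of a constant score is $\ell_0:=\frac12\inf_t(\ell_+(t)+\ell_-(t))$.

**Corollary 4.6 (Maximal Gain for Monotone Losses).** Let $\mathcal S$ be a class of Borel scores, closed under $s\mapsto as+b$ for all $a,b\in\mathbb R$. Suppose that the classifiers with positive sets $\{s>0\}$, $s\in\mathcal S$, form a head class $\mathcal H$. Let $f$ be a Borel map that bends somewhere. For every monotone loss $\ell$ and every $\varepsilon>0$, some balanced task satisfies

$$\mathrm{BR}_{\ell\circ\mathcal S}(\phi)\ge\ell_0-\varepsilon\qquad\text{and}\qquad\mathrm{BR}_{\ell\circ\mathcal S}(\check\tau_f\phi)=0.$$

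*Proof.* Take $\phi$ from Theorem 4.3 with $p=1$. Some score $s$ satisfies $s(f(X))>0$ exactly when $Y=1$, almost surely. Fix $b>0$. By dominated convergence, the processed risk of $as-b$ has upper limit at most $\ell_-(-b)/2$ as $a\to\infty$. Letting $b\to\infty$ proves the second claim.

For the first, truncate both functions at $M:=\ell_+(0)+\ell_-(0)$, and call the results $\bar\ell_\pm$. Then $\bar\ell_++\bar\ell_-\ge2\ell_0$ everywhere. For any $s\in\mathcal S$, each superlevel set of $\bar\ell_-\circ s$ is the positive or the negative set of a member of $\mathcal H$. Integrating over the levels gives

$$\int\bar\ell_-(s)\,dP_-\ge\int\bar\ell_-(s)\,dP_+-M\,d_{\mathcal H}(\phi).$$

So the raw risk of $s$ is at least $\ell_0-Md_{\mathcal H}(\phi)/2$, and $d_{\mathcal H}(\phi)$ can be made arbitrarily small. ∎

For the logistic loss, $\ell_0$ minus the Bayes risk is the usable information of [17]. Every bending map thus raises the usable information of some binary task from almost zero to one full bit.

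**Remark 4.7 (The Assumptions).** The class of all classifiers satisfies the classical DPI, so the VC assumption cannot be dropped. The subgraphs of polynomials of degree at most two form a VC class preserved by $S$, so affine invariance cannot be dropped either. For $d=1$, every diffeomorphism preserves half-lines. Finally, the loss matters when $p<1$. The equal mixture of the maps $x\mapsto x\pm x_1^2e_2$ has mean $x$, so by Jensen's inequality it never helps affine scores under the logistic loss.

## 5. The GDPI for Continuous Representations

Piecewise affine representations, such as ReLU features, never bend. We treat them by folding, which doubles oscillations as in Telgarsky's depth separation [13].

**Lemma 5.1 (Continuous Maps Fold or Are Affine, proof in Appendix B).** Let $f\colon\mathbb R^d\to\mathbb R^d$ be continuous and non-affine, with image not contained in a line. For some $u,x,v$, the function $g(t):=u\cdot f(x+tv)$ is not monotone.

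**Theorem 5.2 (Converse for Continuous Maps).** Let $f$ be as in Lemma 5.1, and let $\mathcal H$ be a head class. Then $\operatorname{gain}_{\mathcal H}(f)>0$. If $\mathcal H$ is tame, then $\operatorname{gain}_{\mathcal H}(f)\ge1/4$.

*Proof.* After changing the sign of $u$ if necessary, there are $a<b<c$ such that the interval $J:=(\max(g(a),g(c)),\,g(b))$ is nonempty.

*Tame classes.* Let $n\ge1$ be the largest number of sign changes in $\mathcal H_1$. By affine invariance, some $h\in\mathcal H_1$ alternates on $n+1$ points of $J$. By the intermediate value theorem, $g$ takes these values in increasing order at points of $(a,b)$, and in decreasing order at points of $(b,c)$. So $h\circ g$ alternates on $2n+1$ points.

Place these points on the line $x+\mathbb Rv$, and let $\lambda$ be uniform on the $2n$ consecutive pairs. Then $\operatorname{sep}_\lambda(\mathcal H)\le1/2$. The classifier $z\mapsto h(u\cdot z)$ belongs to $\mathcal H$ and separates every pair after $f$ is applied. Lemma 2.4 and (2.1) give a task with raw Bayes risk at least $1/4$ and processed Bayes risk zero.

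*General classes.* Suppose that the gain is zero. Let $\overline{\mathcal H}_1$ consist of the functions on $\mathbb R$ that agree on each finite set with some member of $\mathcal H_1$. Its VC dimension is at most $V$, and it is closed under affine pre-composition.

It is also closed under pre-composition with $g$. To see this, take $h\in\overline{\mathcal H}_1$ and finitely many points $x+tv$, labeled by $h(g(t))$. The uniform task on them has processed Bayes risk zero, and hence raw Bayes risk zero. Only finitely many risk values are possible, so a member of $\mathcal H$ fits all the labels.

Fix $y\in J$. Let $s_-<b<s_+$ be the nearest points on either side of $b$ at which $g=y$. The image under $g$ of any neighborhood of $s_-$ or $s_+$ contains an interval $[y,y']$ with $y'>y$. After an affine change of variable in $h_*$, we may assume that $s_\pm$ is a density point of $\{h_*=\pm1\}$.

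Let $N>V$. Choose $r>0$ so that $\{h_*\ne\pm1\}$ has measure less than $r/N$ in $[s_\pm-2r,s_\pm+2r]$, and put $J_\pm:=[s_\pm-r,s_\pm+r]$. Composing $g$ with an affine map gives a map $G$ such that $G(J_-)$ and $G(J_+)$ both contain $J_-\cup J_+$. By choosing preimages successively, every finite sign sequence $(e_k)$ is realized by a point $t$ with $G^k(t)\in J_{e_k}$ for all $k$.

Choose $t_1,\dots,t_N$ whose sign sequences together run through all $2^N$ patterns as $k$ varies. Fix $k$. The shifts $\beta\in[-r,r]$ for which some $h_*(G^k(t_i)+\beta)$ differs from the prescribed sign have total measure less than $r$. Any other shift realizes the $k$th pattern. Thus $\overline{\mathcal H}_1$ shatters $N>V$ points, a contradiction. ∎

**Example 5.3 (The Constant $1/4$ Is Sharp).** Let $\mathcal H$ consist of the classifiers $x\mapsto h(w\cdot x)$, where $h$ has at most two sign changes. This is a tame head class. Let $f(x)=(x_1,x_1^2,0,\dots,0)$.

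Each member of $\mathcal H\circ f$ is a function of $x_1$ with at most five constant blocks, which we number from $0$. Draw $j$ uniformly from $\{0,1,2,3\}$, and flip the blocks whose number is $j$ modulo $4$. At most two sign changes remain, and each point is flipped with probability $1/4$. So the gain is at most $1/4$, and by Theorem 5.2 it equals $1/4$. This also shows that the rank condition in Corollary 4.4 is needed.

## 6. Noise Restores the GDPI

Theorem 4.3 requires the kernel to have an atom at $f(x)$. Consider instead the kernel $\tau_\sigma$ that outputs $f(x)+\sigma\zeta$, where $\zeta$ is a standard Gaussian vector and $f$ bends somewhere.

For a fixed head class, $\operatorname{gain}_{\mathcal H}(\tau_\sigma)\to1/2$ as $\sigma\to0$. This follows from (4.3) with $W=\sigma\zeta$, because $\xi$ has a density. If instead the noise is fixed and the class grows, the gain on bounded inputs becomes exactly zero at a finite size.

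Let $\mathcal R_w$ be the class of thresholded ReLU networks with two hidden layers of width $w$. Let $\mathcal H_{\rm all}$ be the class of all classifiers, and put $K:=[-1,1]^d$.

**Theorem 6.1 (Exact GDPI at Polynomial Width, proof in Appendix C).** Let $f\colon\mathbb R^d\to\mathbb R^d$ be $C^{d+2}$ and bend at an interior point of $K$. There are $c,C>0$, depending only on $f$, such that the following holds for $0<\sigma\le1$.

1. If $w\ge C\sigma^{-d}$, every task $\phi$ with attributes in $K$ satisfies
$$\mathrm{BR}_{\mathcal R_w}(\phi)\le\mathrm{BR}_{\mathcal H_{\rm all}}(\check\tau_\sigma\phi)\le\mathrm{BR}_{\mathcal R_w}(\check\tau_\sigma\phi).$$
2. If $1\le w<c\sigma^{-c}$, some task with attributes in $K$ violates the GDPI for $\mathcal R_w$ and $\tau_\sigma$.

The first part has no error term: a finite network on the raw data does as well as the best measurable rule on the processed data, on every task. Yet $\tau_\sigma$ is not a mixture of affine maps on $K$, because its conditional mean $f$ is not affine there. So the atom in Theorem 4.3 is essential.

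> **Running Example 6.1 (The Order of Limits).** Add noise of size $\sigma$ after $\tanh$, and restrict the attributes to $K$. At any fixed width, the gain tends to $1/2$ as $\sigma\to0$. At any fixed $\sigma$, the gain is zero for all sufficiently large widths.

## 7. Conclusions and Open Questions

Table 1 collects the results.

| Processing | Model class | Gain | Reference |
|---|---|---|---|
| Mixture of affine maps | Head class | $0$ | [8], Corollary 4.5 |
| Map that bends somewhere | Head class | $1/2$ | Theorem 4.3 |
| Any kernel applying such a map with probability $p$ | Head class | $\ge p/2$ | Theorem 4.3 |
| Continuous non-affine map, image not in a line | Head class | $>0$ | Theorem 5.2 |
| The same | Tame head class | $\ge1/4$ | Theorem 5.2 |
| Smooth map followed by noise, inputs in $K$ | $\mathcal R_w$ with $w\ge C\sigma^{-d}$ | $0$ | Theorem 6.1 |

*Table 1. Gains for the zero-one loss.*

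*The answer does not depend on the architecture.* A linear probe and a deep network obey the GDPI for exactly the same smooth representations of rank at least two. The loss of information that underlies the classical theory plays no role here, since invertible maps arbitrarily close to the identity have maximal gain.

*The statements concern the worst task.* The GDPI quantifies over all distributions. Our tasks depend on the class and are concentrated on thin sets, so they do not predict the size of the gain on natural data. They do show that any nontrivial uniform bound on the benefit of a bending representation must restrict the distribution or involve noise.

*What remains open.* We have not determined the exact gain of piecewise affine maps, and the two exponents in Theorem 6.1 do not match. We also lack a structural characterization of the GDPI for general diffuse kernels. Theorem 6.1 shows that such a characterization must depend on the size of the model class.

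## Appendix A. Proof of Lemma 3.1

We use Haussler's packing bound [6]. Let $\mu$ be a probability measure and $0<\epsilon\le1$. In a class of VC dimension at most $V$, any family whose members disagree pairwise on $\mu$-mass at least $\epsilon$ has at most $e(V+1)(2e/\epsilon)^V$ members. We may assume $\eta<1/2$, since otherwise $\mathcal A_\delta$ is empty.

*A single random window is rarely mixed.* Let $X$ be uniform on $Q$. We claim that

$$\omega(\delta):=\sup_{h\in\mathcal G}\mathbb E\operatorname{mix}_\delta(h,X)\longrightarrow0\qquad(\delta\to0).$$

For a single $h$, this follows from the Lebesgue differentiation theorem. Put $Q^+:=Q+[-1,1]^2$. For $\delta\le1$, Fubini's theorem gives

$$\int_Q|\operatorname{mix}_\delta(h,x)-\operatorname{mix}_\delta(h',x)|\,dx\le\operatorname{Leb}\big(\{h\ne h'\}\cap Q^+\big).$$

By the packing bound, $\mathcal G$ is totally bounded in $L^1(Q^+)$. The convergence is therefore uniform.

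*Many mixed tuples would give too many classifiers.* Put $n:=V+1$. Suppose that $\mathcal A_\delta$ has relative measure at least $c>0$ in $Q^n$, along a sequence $\delta\to0$. Fix $N\ge n$, and choose $\delta$ in this sequence with $2N\omega(\delta)/\eta\le c/2$.

The function $\operatorname{mix}_\delta(h,\cdot)$ is continuous. Hence $\mathcal A_\delta$ is a union of relatively open sets, one for each $h$, and countably many of these already cover it. We can therefore select a witness $h_{\mathbf x}$ for each $\mathbf x\in\mathcal A_\delta$ measurably, from a countable subclass.

Draw $X_1,\dots,X_N$ independently and uniformly from $Q$. Call an $n$-element set $I\subseteq\{1,\dots,N\}$ *good* if

$$X_I\in\mathcal A_\delta\qquad\text{and}\qquad\operatorname{mix}_\delta(h_{X_I},X_j)\le\eta/2\quad\text{for all }j\notin I.$$

For $j\notin I$, the point $X_j$ is independent of $h_{X_I}$. By Markov's inequality, $I$ is good with probability at least $c-2N\omega(\delta)/\eta\ge c/2$. Fix an outcome with at least $\frac c2\binom Nn$ good sets.

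Let $I\ne I'$ be good, and take $j\in I\setminus I'$. At $X_j$, the witness of $I$ has mixing above $\eta$, and the witness of $I'$ has mixing at most $\eta/2$. They therefore disagree on at least a fraction $\eta/2$ of $B(X_j,\delta)$.

Let $\mu$ be the average of the uniform laws on the $N$ windows. The witnesses of good sets disagree pairwise on $\mu$-mass at least $\eta/(2N)$. The packing bound gives

$$\frac c2\binom N{V+1}\le e(V+1)\Big(\frac{4eN}\eta\Big)^V.$$

This is false for large $N$. ∎

## Appendix B. Two Properties of Non-Affine Maps

### B.1 Proof of Lemma 4.2

We use the local fundamental theorem of projective geometry (see [12]). It states that a continuous injection of an open disc into $\mathbb R^2$ that maps segments into lines is the restriction of an invertible projective map.

Suppose that $f$ bends nowhere. Let $\Omega$ be the nonempty open set on which $Df$ has rank at least two. Fix $x\in\Omega$ and $v$ with $\partial_vf(x)\ne0$. Choose $w$ and a $2\times d$ matrix $R$ so that $F(s):=Rf(x+s_1v+s_2w)$ has $DF(0)=I$. Let $\Omega'$ be the component of $\{\det DF\ne0\}$ that contains $0$.

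At a point of $\Omega'$, the corresponding Jacobian of $f$ has rank at least two, and $\partial_eF\ne0$ for every $e\ne0$. Since $f$ does not bend, $\partial_e^2F$ is a multiple of $\partial_eF$. Thus $F$ maps segments in $\Omega'$ into lines. It is locally injective, and hence locally projective. By connectedness, it agrees on $\Omega'$ with a single invertible projective map $T(s)=(As+b)/l(s)$, where $l$ is affine.

Near a zero of $l$ we have $\|T\|\to\infty$. Elsewhere, $\det DT$ is a nonzero constant divided by $l^3$. Suppose that $\Omega'$ has a boundary point $z$. Continuity of $F$ forces $l(z)\ne0$, and continuity of $DF$ then gives $\det DF(z)\ne0$. This is impossible on the boundary of a component. So $\Omega'=\mathbb R^2$, the function $l$ is constant, and $F$ is affine.

In particular, $R\,\partial_v^2f(x)=0$. The vector $\partial_v^2f(x)$ is a multiple of $\partial_vf(x)$, which $R$ does not annihilate. Hence $\partial_v^2f(x)=0$. The admissible directions $v$ are dense, so $D^2f=0$ on $\Omega$.

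Thus $Df$ is constant on each component of $\Omega$, and it has rank at least two on the closure of that component. The component is therefore both open and closed. It equals $\mathbb R^d$, and $f$ is affine. ∎

### B.2 Proof of Lemma 5.1

Suppose that every function $g_u:=u\cdot f$ is monotone on every line. We show that $f$ is affine.

Let $g_u$ be nonconstant. For $\inf g_u<c<\sup g_u$, the sets $\{g_u\le c\}$ and $\{g_u>c\}$ are nonempty, convex and complementary. They are therefore halfspaces. These halfspaces are nested as $c$ varies, and hence parallel. So $g_u$ is a function of a single linear form.

Since the image of $f$ is not contained in a line, there is $u'$ such that $1,g_u,g_{u'}$ are linearly independent. Write $g_u(x)=a_1(w_1\cdot x)$ and $g_{u'}(x)=a_2(w_2\cdot x)$.

Suppose that $w_1$ and $w_2$ were parallel. The image of $(g_u,g_{u'})$ would then be the image of one line. All linear combinations are monotone on that line, so any three image points would be collinear. This contradicts linear independence.

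So $w_1$ and $w_2$ are independent. The sum $g_{u+u'}$ is also a function of a single linear form, which gives

$$a_1(s)+a_2(t)=a(\alpha s+\beta t)\qquad\text{for all }s,t\in\mathbb R.$$

Here $\alpha,\beta\ne0$, because $a_1$ and $a_2$ are nonconstant. This is Pexider's equation, whose continuous solutions are affine. So every $g_u$ is affine, and hence $f$ is affine. ∎

## Appendix C. Proof of Theorem 6.1

### C.1 Exact Simulation of a Smoothed Classifier

We use a representation due to Barron [2]. There is $C_0=C_0(d)$ with the following property. Every $\psi\in C^{d+2}([-2,2]^d)$ is, on $[-1,1]^d$, an integral of halfspace indicators against a signed measure of total variation at most $C_0\|\psi\|_{C^{d+2}}$.

To see this, multiply $\psi$ by a fixed cutoff. Its Fourier transform is then bounded by a constant times $\|\psi\|_{C^{d+2}}(1+\|\omega\|)^{-d-2}$. By the fundamental theorem of calculus, each function $\cos(\omega\cdot y+b)$ has such a representation, with total variation at most $1+2\|\omega\|_1$. Fourier inversion gives the claim.

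A *cell* is the intersection of a half-open axis-parallel box with an open or closed halfspace. Boxes and the empty set are cells.

**Lemma C.1 (Local Simulation).** For every $B$ there is $n_0=n_0(d,B)$ with the following property. Let $F\colon[-2,2]^d\to\mathbb R^d$ satisfy $\|F\|_{C^{d+2}}\le B$. Let $A\subseteq\mathbb R^d$ be Borel, and put $\pi(t):=\mathbb P(F(t)+\zeta\in A)$. Then there is a random union of at most $n_0$ cells, contained in $[-1,1)^d$, that contains each $t\in[-1,1)^d$ with probability exactly $\pi(t)$.

*Proof.* All constants depend only on $d$ and $B$. Let $m$ be the minimum of $\min(\pi,1-\pi)$ on $[-2,2]^d$. If $m=0$, then $A$ is null or conull, and $\pi$ is identically $0$ or $1$. So let $m>0$, and assume first that $m=\pi(t_0)$ for some $t_0$.

Let $\gamma$ be the standard Gaussian density. For $|\alpha|\le d+2$,

$$\frac{|\partial_t^\alpha\gamma(z-F(t))|}{\gamma(z-F(t_0))}\le C(1+\|z\|)^{d+2}e^{C\|z\|}.$$

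Each moment of the right-hand side under $\gamma(z-F(t_0))\,dz$ is bounded by a constant. Put $\kappa:=1/(2d+2)$. Hölder's inequality on the set $A$ gives

$$|\partial^\alpha\pi|\le C_1m^{1-\kappa}\qquad\text{on }[-2,2]^d,\quad 0\le|\alpha|\le d+2. \tag{C.1}$$

Tile $[-1,1)^d$ by $k^d$ equal half-open cubes, where $k:=\lceil C_2m^{-\kappa}\rceil$ and $C_2:=\max(1,2dC_0C_1)$. For a cube $Q$ with center $t_Q$, put $\psi(y):=\pi(t_Q+y/k)-\pi(t_Q)$. By (C.1),

$$\|\psi\|_{C^{d+2}([-2,2]^d)}\le2dC_1m^{1-\kappa}/k\le m/C_0.$$

So $\pi-\pi(t_Q)$ is, on $Q$, a signed integral of halfspace indicators with total variation at most $m$.

In the negative part, replace $-\mathbf 1_H$ by $\mathbf 1_{H^c}-1$. Since $m\le\pi(t_Q)\le1-m$, this writes $\pi\mathbf 1_Q$ as a *nonnegative* integral of indicators of cells, each the intersection of $Q$ with a halfspace. Its total mass is at most

$$\pi(t_Q)+m\le\min\big(1,\,2\pi(t_Q)\big).$$

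By (C.1), the sum of these masses over all cubes is at most $2k^dC_1m^{1-\kappa}\le C_3m^{1/2}$. There are now two cases.

* If $C_3m^{1/2}\le1$, draw a single cell from the sum of all these measures. Take the empty set with the remaining probability.
* Otherwise $m>C_3^{-2}$, so $k^d$ is bounded by a constant. Draw one cell in each cube from its own measure, again padded with the empty set, and take the union.

In both cases, each point $t$ is covered with probability $\pi(t)$.

Finally, suppose that $m=1-\pi(t_0)$. Apply the construction to $A^c$, and take the complement of the random set in $[-1,1)^d$. In the first case, the complement is a union of at most $2d+1$ cells. In the second, it is again a union of one cell per cube. ∎

### C.2 Proof of Part 1

Let $g$ be any classifier, and put $\pi(x):=\mathbb P(g(f(x)+\sigma\zeta)=1)$. Cover $K$ by $O(\sigma^{-d})$ disjoint half-open cubes of side $2\sigma$, each meeting $K$. On the cube with center $x_0$, apply Lemma C.1 to

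$$F(t):=\frac{f(x_0+\sigma t)-f(x_0)}\sigma,\qquad A:=\frac{\{g=1\}-f(x_0)}\sigma.$$

The norms $\|F\|_{C^{d+2}}$ are bounded independently of the cube and of $\sigma\le1$. We obtain a random union of $n=O(\sigma^{-d})$ cells that contains each $x\in K$ with probability $\pi(x)$.

Classify by membership in this random set. By Fubini's theorem, the expected risk under $\phi$ equals the risk of $g$ under $\check\tau_\sigma\phi$. Some fixed union of $n$ cells therefore does at least as well as $g$.

For an affine function $a$, as $\lambda\to\infty$,

$$(\lambda a)_+-(\lambda a-1)_+\to\mathbf 1_{\{a>0\}},\qquad(\lambda a+1)_+-(\lambda a)_+\to\mathbf 1_{\{a\ge0\}}.$$

At each point, these equalities are eventually exact. A cell is an intersection of $2d+1$ halfspaces, so one ReLU in the second layer computes its indicator from theirs. Sum over the cells and threshold at $1/2$.

The classifier of the union is thus a pointwise limit of members of $\mathcal R_w$, whenever $w\ge(4d+2)n$. By dominated convergence, $\mathrm{BR}_{\mathcal R_w}(\phi)$ is at most the risk of $g$ under $\check\tau_\sigma\phi$. Taking the infimum over $g$ proves the first inequality. The second holds because $\mathcal R_w\subseteq\mathcal H_{\rm all}$. ∎

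### C.3 Proof of Part 2

Write $\mathcal H=\mathcal R_w$, and suppose that the GDPI holds for all tasks with attributes in $K$. Along a line, a network in this class has at most $(w+1)^2$ linear pieces. So the members of $\mathcal H_1$ have at most $n:=(w+1)^2$ sign changes.

Let $f$ bend at the interior point $x$, in direction $v$. Choose $u$ with $u\cdot\partial_vf(x)=0$ and $u\cdot\partial_v^2f(x)<0$. After shortening $v$, scaling $u$ and choosing $b$, the function $G(t):=u\cdot f(x+tv)+b$ has the following properties:

* $x+tv\in K$ for $|t|\le2$;
* $G$ is strictly increasing on $[-1,0]$ and strictly decreasing on $[0,1]$;
* $G(0)>1$ and $G(\pm1)<-1$.

Put $k:=\lceil\log_2(2n)\rceil$. There are $2^k$ disjoint closed intervals that $G^k$ maps monotonically onto $[-1,1]$, and whose points stay in $[-1,1]$ up to time $k$. Let $t_0$ be uniform on their endpoints, with label $Y:=G^k(t_0)\in\{-1,1\}$. A member of $\mathcal H_1$ separates the endpoints of at most $n\le2^{k-1}$ of these intervals. By (2.1), this task $\phi_0$ has $\mathrm{BR}_{\mathcal H_1}(\phi_0)\ge1/4$.

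Define the noisy orbit $t_{j+1}:=G(t_j)+\sigma\,u\cdot\zeta_j$, with independent standard Gaussian vectors $\zeta_j$. Let $\phi_j$ be the law of $(t_j,Y)$. Let $\Lambda\ge2$ be a Lipschitz constant of $G$ on $[-2,2]$. Up to time $k$, the noisy orbit stays at distance less than $1$ from the exact orbit, unless

$$\sigma\sum_{j<k}\Lambda^{k-1-j}|u\cdot\zeta_j|\ge1.$$

By Markov's inequality, this event has probability at most $\eta:=\sigma\|u\|\Lambda^k$.

One step of the noisy orbit consists of an affine embedding, the kernel $\tau_\sigma$, and an affine projection. Apply the GDPI to the part of $\phi_j$ on $[-2,2]$, which misses mass at most $\eta$. This gives

$$\mathrm{BR}_{\mathcal H_1}(\phi_j)\le\mathrm{BR}_{\mathcal H_1}(\phi_{j+1})+\eta.$$

Thresholding at zero shows that $\mathrm{BR}_{\mathcal H_1}(\phi_k)\le\eta$. Hence

$$\tfrac14\le(k+1)\eta\le\sigma\|u\|(2\Lambda)^k.$$

Since $2^k\le4n\le16w^2$, this forces $w\ge c\sigma^{-c}$, for a constant $c>0$ that depends only on $f$. ∎
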